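\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Local Contraction\\ for Inexact Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inexact policy iteration is known to contract locally on finite Markov decision processes (MDPs) with discount factor $\gamma$ when its forcing terms are bounded by some $\alpha<\frac{1-\gamma}{1+\gamma}$, but the existing analysis passes through the theory of semismooth Newton methods. We prove this theorem in a few lines. Near the solution the stopping condition directly compares two consecutive errors, and the triangle inequality turns it into the contraction estimate. The rate $\frac{1+\gamma}{1-\gamma}\alpha$ then holds at every iteration, for every choice of greedy policy, and on a neighborhood that does not depend on $\alpha$. Finally, an MDP with three states shows that neither the rate nor the range of $\alpha$ can be improved for this class of methods.
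\end{abstract}
\begin{keyword}
Dynamic programming; Markov decision processes; Inexact policy iteration; Local convergence.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The optimal cost of a discounted stochastic control problem solves the Bellman equation, and policy iteration (PI) is one of the standard dynamic programming methods for computing it~\citep{bertsekas2012}. Every PI step solves a linear system with one unknown per state, which is costly for large problems. \cite{gargiani22b} therefore introduced \textit{inexact policy iteration}, where an iterative solver is stopped as soon as it has reduced the residual of this system by a prescribed factor. Their main theorem gives a range of factors for which all such methods converge locally, together with the rate.

Their proof treats the algorithm as an inexact semismooth Newton method. It identifies the matrix of the linear system with an element of Clarke's generalized Jacobian, which requires an assumption on the greedy policies and results from~\citep{gargiani22a}. It then splits the error into a linearization term and a solver term, and controls them with a Neumann series, a Lipschitz bound for piecewise affine maps and strong semismoothness. \cite{gargiani24} develop this framework further and give local and global guarantees. They recall the same two bounds, and in their Lemma~10 they estimate the semismoothness constant from the fact that greedy policies are optimal near the solution. This is the closest work to ours.\footnote{Our comparison refers to the tools set up in Section~3 of that paper. We have not examined the proofs in its Section~4.} The fact itself is classical, and \cite{bertsekas2022} works in such a neighborhood in his Newton analysis of exact PI. Measuring the error through the Jacobian at the solution goes back to~\cite{dembo82}, and \cite{li23} compare this measure with the infinity-norm, with constants $1\pm\gamma$, in their study of regularized PI.

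We claim none of these ingredients as new. Our observation is that the local optimality of greedy policies can be substituted \textit{directly into the stopping condition}, after which no Newton analysis is needed. Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:IPI} recalls the methods. Subsection~\ref{sec:TA} contains the complete proof, which gives a slightly stronger statement than the original one. In Section~\ref{sec:WC}, which the proof does not use, we show that the constants are the best possible.

\section{Problem Setting \& Background}\label{sec:setting}

Fix an MDP with states $1,\dots,n$, a finite nonempty set $\mathcal{A}(s)$ of actions for each state $s$, and a discount factor $\gamma\in(0,1)$. A \textit{policy} $\pi$ selects an action $\pi(s)\in\mathcal{A}(s)$ for each $s$, so the set $\Pi$ of policies is finite. We collect the stage costs of $\pi$ in $g^{\pi}\in\mathbb{R}^n$ and its transition probabilities in the row-stochastic matrix $P^{\pi}\in\mathbb{R}^{n\times n}$. The symbol $\Vert\cdot\Vert$ always denotes the infinity-norm. Each entry of $P^{\pi}x$ is an average of entries of $x$, so
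\begin{equation}\label{eq:avg}
\Vert P^{\pi}x\Vert\leq\Vert x\Vert\quad\forall x\in\mathbb{R}^n\,.
\end{equation}

\subsection{Dynamic Programming}

The \textit{Bellman operators} are
\begin{equation*}
T^{\pi}V=g^{\pi}+\gamma P^{\pi}V\,,\qquad TV=\min_{\pi\in\Pi}T^{\pi}V\,,
\end{equation*}
with the minimum taken entrywise. They are continuous, because $T^{\pi}$ is affine and $\Pi$ is finite. A policy $\pi$ is \textit{greedy} for $V$ if $T^{\pi}V=TV$. The optimal cost $V^*$ is the unique solution of the \textit{Bellman equation} $V^*=TV^*$~\citep[Chapter~1]{bertsekas2012}. This equation is the only property of $V^*$ that we use.

Suppose that $\Vert V_{k+1}-V^*\Vert\leq\rho_k\Vert V_k-V^*\Vert$ for all $k$. We say that $\{V_k\}$ converges to $V^*$ \textit{Q-linearly with rate} $\rho$ if $\rho_k\leq\rho<1$ for all $k$, and \textit{Q-superlinearly} if $\rho_k\rightarrow0$.

\section{Inexact Policy Iteration Methods}\label{sec:IPI}

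Given $V_k$, exact PI takes a greedy policy $\pi_k$ and solves $(I-\gamma P^{\pi_k})V=g^{\pi_k}$. The methods of~\cite{gargiani22b} instead accept any $V_{k+1}$ that meets the \textit{stopping condition}
\begin{multline}\label{eq:stop}
\Vert (I-\gamma P^{\pi_k})V_{k+1}-g^{\pi_k}\Vert\\
\leq\alpha_k\Vert (I-\gamma P^{\pi_k})V_{k}-g^{\pi_k}\Vert\,,
\end{multline}
where $\{\alpha_k\}$ is the \textit{forcing sequence}. Algorithm~\ref{alg:ipi} summarizes the class. The inner solver, be it GMRES, value iteration or another method, enters the analysis only through~\eqref{eq:stop}.

\begin{algorithm}
\caption{Inexact Policy Iteration}\label{alg:ipi}
\begin{algorithmic}[1]
\State \textbf{Input:} $V_0\in\mathbb{R}^n$, $\{\alpha_k\}\subseteq[0,1)$
\For{$k=0,1,\dots$}
\State choose any policy $\pi_k$ that is greedy for $V_k$
\State compute any $V_{k+1}$ that satisfies~\eqref{eq:stop}
\EndFor
\end{algorithmic}
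\end{algorithm}

\subsection{Theoretical Analysis}\label{sec:TA}

We first prove the classical fact about greedy policies, which provides the neighborhood.

\begin{lem}\label{lm:greedy}
There exists $\delta>0$ such that $T^{\pi}V^*=V^*$ whenever $\pi$ is greedy for some $V$ with $\Vert V-V^*\Vert<\delta$.
\end{lem}
\begin{pf}
If $T^{\pi}V^*\neq V^*=TV^*$, then by continuity $T^{\pi}V\neq TV$ throughout some ball centered at $V^*$, so $\pi$ is greedy at no point of this ball. There are finitely many such policies, so we can take the smallest of the radii as $\delta$ (or any $\delta$ if there are none).~\qed
\end{pf}

\begin{thm}[local contraction]\label{th:main}
Let $\alpha\in(0,\frac{1-\gamma}{1+\gamma})$, let $\{\alpha_k\}\subseteq[0,\alpha]$, and let $\delta$ be as in Lemma~\ref{lm:greedy}. If $\Vert V_0-V^*\Vert<\delta$, then the iterates of Algorithm~\ref{alg:ipi} satisfy
\begin{equation}\label{eq:main}
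\Vert V_{k+1}-V^*\Vert\leq\frac{1+\gamma}{1-\gamma}\,\alpha_k\,\Vert V_k-V^*\Vert\quad\forall k\geq0\,.
\end{equation}
Hence they converge to $V^*$ Q-linearly with rate $\frac{1+\gamma}{1-\gamma}\alpha$, and Q-superlinearly if $\alpha_k\rightarrow0$.
\end{thm}
\begin{pf}
Write $e_k=V_k-V^*$ and suppose that $\Vert e_k\Vert<\delta$. Lemma~\ref{lm:greedy} gives $g^{\pi_k}=(I-\gamma P^{\pi_k})V^*$, so~\eqref{eq:stop} reads
\begin{equation*}
\Vert e_{k+1}-\gamma P^{\pi_k}e_{k+1}\Vert\leq\alpha_k\Vert e_k-\gamma P^{\pi_k}e_k\Vert\,.
\end{equation*}
By~\eqref{eq:avg} and the triangle inequality, the left side is at least $(1-\gamma)\Vert e_{k+1}\Vert$ and the right side is at most $\alpha_k(1+\gamma)\Vert e_k\Vert$. This is~\eqref{eq:main} at step $k$. Its factor is less than one, so $\Vert e_{k+1}\Vert<\delta$ and the claim follows by induction.~\qed
\end{pf}

Theorem~\ref{th:main} contains the local contraction theorem of~\citet[Subsection~3.2]{gargiani22b} and strengthens it in three respects. First, the original statement requires each $\pi_k$ to be \textit{non-spurious}, that is, greedy on a set with nonempty interior, whereas here ties may be broken arbitrarily. (For exact PI, \cite{gargiani22a} note that piecewise smooth Newton theory also removes this assumption.) Second, the original proof reaches~\eqref{eq:main} with an extra term $\mathcal{O}(\Vert V_k-V^*\Vert^2)$ and thus gives the rate asymptotically, whereas here it holds from the first step. Third, since no such term has to be absorbed, the neighborhood does not shrink as $\alpha$ approaches $\frac{1-\gamma}{1+\gamma}$.

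\begin{rem}
An explicit radius follows from a standard estimate for greedy policies; compare~\cite{singh94}. Let $\Delta$ be the smallest nonzero value of $\Vert T^{\pi}V^*-V^*\Vert$ over $\pi\in\Pi$, with $\Delta=\infty$ if there is none. By~\eqref{eq:avg} each $T^{\pi}$ is $\gamma$-Lipschitz, and hence so is their entrywise minimum $T$. If $\pi$ is greedy for $V$, then
\begin{align*}
\Vert T^{\pi}V^*-V^*\Vert&\leq\Vert T^{\pi}V^*-T^{\pi}V\Vert+\Vert TV-TV^*\Vert\\
&\leq2\gamma\Vert V-V^*\Vert\,.
\end{align*}
For $\Vert V-V^*\Vert<\Delta/(2\gamma)$ the left side is less than $\Delta$ and must vanish. Thus $\delta=\Delta/(2\gamma)$ is admissible in Lemma~\ref{lm:greedy} and Theorem~\ref{th:main}.
\end{rem}

\section{Worst-Case Evaluation}\label{sec:WC}

We now check that the short argument loses nothing in the constants. Take an MDP with three states, zero stage costs and
\begin{equation*}
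\mathcal{A}(1)=\{1\}\,,\quad\mathcal{A}(2)=\{2\}\,,\quad\mathcal{A}(3)=\{1,2\}\,,
\end{equation*}
where action $a$ leads to state $a$ with probability one. Then $V^*=0$. There are two policies, $\sigma_1$ and $\sigma_2$, where $\sigma_a(3)=a$. Each is greedy on a half-space, so neither is spurious.

\begin{prop}\label{pr:tight}
Let $\gamma,\alpha\in(0,1)$, $\varepsilon>0$ and $\rho=\frac{1+\gamma}{1-\gamma}\alpha$. On this MDP, Algorithm~\ref{alg:ipi} with $\alpha_k=\alpha$ admits iterates with $\Vert V_k-V^*\Vert=\varepsilon\rho^k$ for all $k\geq0$.
\end{prop}
\begin{pf}
Let $u=(1,-1,1)^{\top}$, $w=(-1,1,1)^{\top}$ and $c>0$. The only greedy policy for $cu$ is $\sigma_2$, and
\begin{align*}
(I-\gamma P^{\sigma_2})u&=(1-\gamma,\ \gamma-1,\ 1+\gamma)^{\top}\,,\\
(I-\gamma P^{\sigma_2})w&=(\gamma-1,\ 1-\gamma,\ 1-\gamma)^{\top}\,.
\end{align*}
These vectors have norms $1+\gamma$ and $1-\gamma$. Since $\rho(1-\gamma)=\alpha(1+\gamma)$, the step from $cu$ to $\rho cw$ satisfies~\eqref{eq:stop} with equality. Exchanging the labels $1$ and $2$ shows the same for the step from $cw$ to $\rho cu$. We may therefore take $V_k=\varepsilon\rho^ku$ for even $k$ and $V_k=\varepsilon\rho^kw$ for odd $k$.~\qed
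\end{pf}

For $\alpha<\frac{1-\gamma}{1+\gamma}$ these iterates attain~\eqref{eq:main} at every step. They cycle for $\alpha=\frac{1-\gamma}{1+\gamma}$ and diverge for larger $\alpha$, although they start arbitrarily close to $V^*$. The example concerns the whole class defined by~\eqref{eq:stop}, and a particular inner solver may behave better.

\section{Conclusions \& Future Work}

The local contraction theorem for inexact policy iteration follows from the finiteness of the policy set, continuity of the Bellman operators and the triangle inequality. The proof needs no generalized derivative, matrix inverse or remainder term, and its constants are optimal for the class.

By Proposition~\ref{pr:tight}, a local guarantee for larger forcing terms must use more than the stopping condition. A natural next step is to determine the admissible range for a specific inner solver such as GMRES.

\end{document}
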